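# Maximal concentration inequalities for convex functions of sums: sharp bounds in every separable Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_k$ be the partial sums of independent, centered, square integrable random vectors in a separable Banach space $E$, and let $F$ be convex and Lipschitz. Marchina (*Bernoulli* **24** (2018) 2906–2933) compared $F(S_n)-\mathbb E[F(S_n)]$ with a real random walk, by an inequality in which the geometry of $E$ plays no role. We determine what is lost when the comparison is required for all $k\le n$ at once. For every $E$ and $n$, the worst loss over $F$ and the summands equals, up to universal factors, an iterated type 2 constant $\kappa_n(E)$. The lower bound is attained by i.i.d. symmetric vectors. The loss is bounded if and only if $E$ has type 2, and it has order $(\log n)^{1/p-1/2}$ in $L^p[0,1]$ for $1\le p<2$. For square integrable i.i.d. summands, we characterize the spaces in which every such centered function obeys the bounded law of the iterated logarithm. In $L^p[0,1]$, $1\le p<2$, this law fails for an equivalent norm, and the best almost sure rate valid for all equivalent norms is $\sqrt n(\log n)^{1/p-1/2}$.

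*Keywords:* comparison inequalities; convex functions; law of the iterated logarithm; lower bounds; maximal inequalities; Rademacher type

## 1. Introduction

Let $E\ne\{0\}$ be a real separable Banach space and $B^*$ the closed unit ball of its dual. Consider independent centered random vectors $X_1,X_2,\dots$ in $E$ with $\mathbb E\|X_k\|^2<\infty$, and a convex 1-Lipschitz function $F:E\to\mathbb R$. Put $S_0=0$ and

$$S_k:=X_1+\dots+X_k,\qquad Z_k:=F(S_k),\qquad \sigma_n^2:=\sum_{k=1}^n\mathbb E\|X_k\|^2 .$$

For $\alpha>0$, write $U\preceq_\alpha V$ if $\mathbb E(U-t)_+^\alpha\le\mathbb E(V-t)_+^\alpha$ for every real $t$. This is the order generated by the class $\mathcal H^\alpha_+$ of [9]. Since $Z_n$ is separately convex and separately Lipschitz in the summands, Theorem 2.1 of Marchina [9] gives

$$Z_n-\mathbb E Z_n\preceq_2 D_n:=\sum_{k=1}^n\varepsilon_k\,Q_{\|X_k\|}(U_k/2).\tag{1.1}$$

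Here $Q_Y(u):=\inf\{x:\mathbb P(Y>x)\le u\}$, the $\varepsilon_k$ are random signs, the $U_k$ are uniform on $[0,1]$, and all these variables are independent.

The right-hand side of (1.1) is a symmetric real random walk with variance at most $2\sigma_n^2$. It satisfies Lévy's maximal inequality and, in the i.i.d. case, the law of the iterated logarithm. Moreover, convexity and centering make $(Z_k)$ a submartingale. One may therefore hope to improve (1.1) to a bound of the same size for

$$M_n^+:=\max_{0\le k\le n}(Z_k-\mathbb EZ_k)\qquad\text{or}\qquad M_n:=\max_{0\le k\le n}|Z_k-\mathbb EZ_k| .\tag{1.2}$$

We show that this is possible only in spaces of type 2, and we find the order of the loss in every other space. Define

$$\tau(n):=\sup\mathbb E\Big\|\sum_{i=1}^n\varepsilon_ix_i\Big\|,\qquad \tau(n,N):=\sup\mathbb E\max_{j\le N}\Big|\sum_{i=1}^n\varepsilon_iw_j(x_i)\Big| ,$$

where the suprema run over $x_1,\dots,x_n\in E$ with $\sum\|x_i\|^2\le1$ and over $w_1,\dots,w_N\in B^*$. Thus $\tau(n)$ is the type 2 constant of $E$ on $n$ vectors, and $\tau(n,N)$ is the part of it that $N$ linear forms can detect. The loss is

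$$\kappa_n=\kappa_n(E):=\tau\big(n,\lceil\tau(n)\rceil\big).\tag{1.3}$$

The formula has a simple interpretation. The mean $\mathbb EZ_k$ can move by about $\tau(n)\sigma_n$, so only about $\tau(n)$ instants matter. In the other direction, $\|S_k\|$ is concentrated enough to serve as a clock. A convex function can read this clock and display a different linear form of $S_k$ at each of polynomially many (in $\tau(n)$) instants.

For a fixed time, bounds on $\|S_n\|-\mathbb E\|S_n\|$ that do not depend on the space are classical; see de Acosta [1] and Pinelis and Sakhanenko [13]. The law of the iterated logarithm for the uncentered norm is also well understood; see Ledoux and Talagrand [7] and Einmahl and Li [3]. It does not describe the fluctuations around $\mathbb E\|S_n\|$ when this mean is much larger than $\sqrt{n\log\log n}$. Centered norms arise, for instance, in the work of Giné and Mason [5] on density estimation. Manole and Ramdas [8] give time-uniform bounds for convex functionals, with the centering taken at an earlier sample size.

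The closest earlier work is that of Latała [6]. He proved Lévy–Ottaviani inequalities for centered norms on the real line and, under additional assumptions, in Hilbert space. He also showed by an example that they fail in general Banach spaces. His norm selects a coordinate according to the number of summands, and we owe the idea of a clock to that example. The deviations there are rare and much smaller than $\sigma_n$, so they do not show that (1.2) can exceed the order $\sigma_n$.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $LLn:=\log\log\max(n,16)$. In the i.i.d. case, $X$ denotes a generic summand.

Section 2 contains the main results. Section 3 collects the known inequalities that we use, and Section 4 states three lemmas. We compute $\kappa_n$ for classical spaces in Section 5 and treat norms in Section 6. The results of Sections 2 and 4 are proved in Section 7.

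## 2. Main results

**Theorem 2.1.** *For every $E$ and every $n\ge1$, the following hold.*

(i) *For all independent, centered, square integrable summands and every convex 1-Lipschitz $F$,*
$$\mathbb E M_n\le C\kappa_n\sigma_n .$$

(ii) *There are a symmetric random vector $X$ with finitely many values and $\mathbb E\|X\|^2=1$, and a convex 1-Lipschitz $F$, such that for i.i.d. copies of $X$,*
$$\mathbb E M_n^+\ge c\,\kappa_n\sigma_n .$$

This determines how far (1.1) extends to the running maximum.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1(i),*

$$M_n^+\preceq_2 C\kappa_n\sigma_n+D_n.\tag{2.1}$$

*Conversely, fix $\alpha>0$ and $K\ge0$. Suppose that $M_n^+\preceq_\alpha K(\sigma_n+\max_{k\le n}|D_k|)$ for every convex 1-Lipschitz $F$ and all bounded symmetric i.i.d. summands. Then $K\ge c\kappa_n$.*

The same quantity governs the almost sure behavior.

**Theorem 2.3.** *Let the summands be i.i.d. copies of $X$.*

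(i) *If $X$ is centered, $\mathbb E\|X\|^2<\infty$ and $F$ is convex and Lipschitz, then almost surely*
$$Z_n-\mathbb EZ_n=O\big(\sqrt n\,(\kappa_n+\sqrt{LLn})\big).$$

(ii) *Suppose that $E$ does not have type 2. Let $(b_n)$ be positive and nondecreasing, with $\liminf b_n/(\sqrt n\,\kappa_n)=0$. Then there are a symmetric $X$ with $\mathbb E\|X\|^2\le1$ and a convex 1-Lipschitz $F$ such that*
$$\limsup_{n\to\infty}\frac{Z_n-\mathbb EZ_n}{b_n}=+\infty\quad\text{almost surely.}\tag{2.2}$$

*Consequently, $Z_n-\mathbb EZ_n=O(\sqrt{nLLn})$ almost surely for all $X$ and $F$ as in* (i) *if and only if $\kappa_n=O(\sqrt{LLn})$.*

**Remark 2.4.** Sharpness refers to the worst case over $F$. Section 6 shows that in many spaces the worst almost sure rate is already reached by equivalent norms. We make no claim of sharpness for a prescribed norm, such as the usual norm of $L^p$.

## 3. Known inequalities

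Call $\Phi:E^n\to\mathbb R$ separately 1-Lipschitz if $|\Phi(x)-\Phi(y)|\le\sum_k\|x_k-y_k\|$. For such a function put $Y:=\Phi(X_1,\dots,X_n)$.

**Theorem 3.1** (Marchina [9], Theorem 2.1 and Section 5). *If $\Phi$ is also separately convex, then $Y-\mathbb EY\preceq_2D_n$.*

The next two bounds need neither convexity nor centered summands. The $k$th Doob martingale increment of $Y$ is at most $\|X_k\|+\mathbb E\|X_k\|$ in absolute value, and its conditional variance is at most $\mathbb E\|X_k\|^2$; see [13] and identity (1.4) of [9]. Hence

$$\operatorname{Var}Y\le\sigma_n^2 .\tag{3.1}$$

If $\|X_k\|\le b$ for all $k\le n$, Freedman's inequality [4] gives, for $x>0$,

$$\mathbb P(Y-\mathbb EY\ge x)\le\exp\Big(-\frac{x^2}{2(\sigma_n^2+2bx)}\Big).\tag{3.2}$$

Let $G:\mathbb R^n\to\mathbb R$ be convex and $\delta$-Lipschitz for the Euclidean norm. Talagrand's inequality ([15], Theorem 6.6) states that

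$$\mathbb P\big(|G(\varepsilon)-\operatorname{Med}G(\varepsilon)|\ge x\big)\le4e^{-x^2/(16\delta^2)}.\tag{3.3}$$

We also use the following standard facts from [7], together with symmetrization and Lévy's inequality. For $t_1,\dots,t_N\in\mathbb R^n$ and a standard Gaussian vector $g$,

$$\mathbb E\max_j|\langle t_j,\varepsilon\rangle|\le\sqrt{2\log(2N)}\,\max_j\|t_j\|_2,\tag{3.4}$$

and, when $N\ge2$, Sudakov's minoration reads

$$\mathbb E\max_j\langle t_j,g\rangle\ge c\sqrt{\log N}\,\min_{i\ne j}\|t_i-t_j\|_2 .\tag{3.5}$$

Finally, let $\mathcal F$ be a finite class of real functions on a set $\Omega$. A finite set $A\subset\Omega$ is $t$-shattered if there is $h:A\to\mathbb R$ with the following property: for every $A'\subset A$, some $f\in\mathcal F$ satisfies $f\ge h+t$ on $A'$ and $f\le h$ on $A\setminus A'$. Let $v(\mathcal F,t)$ be the largest size of such a set. Dudley's entropy bound and Theorem 1.2 of Rudelson and Vershynin [14] give the next result.

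**Theorem 3.2.** *If $\omega_1,\dots,\omega_n\in\Omega$ and $\sum a_i^2\le1$, then*
$$\mathbb E\max_{f\in\mathcal F}\sum_i\varepsilon_ia_if(\omega_i)\le C\int_0^\infty\sqrt{v(\mathcal F,t)}\,dt .$$

## 4. Nets, switching and superposition

The first lemma describes the function $\tau(n,N)$.

**Lemma 4.1.** (i) *The functions $\tau(n)$ and $\tau(n,N)$ are nondecreasing in their arguments, and*
$$1\le\tau(n,N)\le\tau(n)\le\sqrt n,\qquad\tau(n,N)\le\sqrt{2\log(2N)},\qquad\tau(n,2^n)=\tau(n).$$
*For positive integers $a,b$, one has $\tau(an,bN)\le ab\,\tau(n,N)$ and $\tau(an)\le a\tau(n)$. In particular, $(\kappa_n)$ is nondecreasing and $\kappa_{2n}\le4\kappa_n$.*

(ii) *Let $N\ge2$, $x_1,\dots,x_n\in E$ and $s^2:=\sum\|x_i\|^2$. There are $w_1,\dots,w_N\in B^*$ such that, for every $w\in B^*$,*
$$\min_{j\le N}\Big(\sum_i(w-w_j)(x_i)^2\Big)^{1/2}\le\frac{C\,\tau(n,N)\,s}{\sqrt{\log N}} .$$

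(iii) *For $N'\ge N\ge2$, one has $\tau(n,N')\le C\sqrt{\log N'/\log N}\;\tau(n,N)$.*

Both of our constructions rest on the next lemma. The functions $h_j$ form the clock: at time $k_j$, the function $h_j$ is nearly deterministic and exceeds all the others by a wide margin.

**Lemma 4.2.** *Let $\sigma\ge\sigma_n$ be positive, let $1\le k_1<\dots<k_N\le n$, and let $w_1,\dots,w_N\in B^*$. Let $h_1,\dots,h_N$ be convex Lipschitz functions on $E$. Suppose that there are numbers $c_j$ and an integrable random variable $\eta\ge0$ such that*

$$|h_j(S_{k_j})-c_j|\le\eta,\qquad h_i(S_{k_j})\le c_j-N\sigma+\eta\quad(i\ne j).\tag{4.1}$$

*Then, for the convex function $F:=\max_j(|w_j|+h_j)$,*
$$\mathbb EM_n^+\ge\mathbb E\max_j|w_j(S_{k_1})|-2\,\mathbb E\eta-2\sigma .$$

The last lemma combines examples built for different values of $n$ into a single one.

**Lemma 4.3.** *For each large $n$, let $X^{[n]}$ be symmetric with finitely many values and $\mathbb E\|X^{[n]}\|^2\le1$, and let $F^{[n]}$ be convex and 1-Lipschitz. Let $H_n$ be the value of $\mathbb EM_n^+$ for $F^{[n]}$ and i.i.d. copies of $X^{[n]}$. Let $(b_n)$ be positive and nondecreasing, and suppose that*
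$$\limsup_{n\to\infty} H_n/(b_n+\sqrt n)=\infty .$$
*Then* (2.2) *holds for some symmetric $X$ with $\mathbb E\|X\|^2\le1$ and some convex 1-Lipschitz $F$. If $\|X^{[n]}\|\le1$ and $F^{[n]}$ is a seminorm for every $n$, one can take $\|X\|\le1$ and $F$ a seminorm.*

## 5. The loss in classical spaces

Let $1\le p\le2$. The space $E$ has type $p$ with constant $T_p$ if $\mathbb E\|\sum\varepsilon_ix_i\|\le T_p(\sum\|x_i\|^p)^{1/p}$ for all finite families. It contains the spaces $\ell_p^d$ uniformly if there is $\lambda\ge1$ such that, for every $d$, some linear map $J:\ell_p^d\to E$ satisfies

$$\lambda^{-1}\|a\|_p\le\|Ja\|\le\|a\|_p.\tag{5.1}$$

We set $\gamma:=1/p-1/2$.

### 5.1. Spaces of type 2

**Proposition 5.1.** *If $E$ has type 2, then $(\kappa_n)$ is bounded. Otherwise $\kappa_n\to\infty$.*

**Proof.** The first assertion follows from $\kappa_n\le\tau(n)$. If $m\ge1$ and $2^m\le\tau(n)$, then $m\le n$, and Lemma 4.1(i) gives

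$$\kappa_n\ge\tau(m,2^m)=\tau(m).\tag{5.2}$$

If $E$ does not have type 2, then $\tau(n)\to\infty$, and (5.2) shows that $\kappa_n\to\infty$. $\square$

### 5.2. Spaces of type $p<2$

**Proposition 5.2.** *Let $1\le p<2$ and $n\ge2$.*

(i) *If $E$ has type $p$, then $\kappa_n\le C(2-p)^{-1}T_p(\log n)^\gamma$.*

(ii) *If $E$ contains the spaces $\ell_p^d$ uniformly, then $\kappa_n\ge c_{p,\lambda}(\log n)^\gamma$, where $c_{p,\lambda}>0$.*

**Example 5.3.** Both parts apply to $\ell_p$ and $L^p[0,1]$, so $\kappa_n$ has order $(\log n)^{1/p-1/2}$ in these spaces. With $p=1$, both apply to $c_0$ and $C[0,1]$. By the Maurey–Pisier theorem [10], part (ii) applies to every space for which the supremum $p$ of its types is less than 2.

**Proof of Proposition 5.2.** (i) For $p=1$, use Lemma 4.1(i). Let $p>1$ and $p':=p/(p-1)>2$. Given $w_1,\dots,w_N\in B^*$, consider the class $\mathcal F=\{\pm w_j\}$ on the unit sphere of $E$.

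We bound $v(\mathcal F,t)$ by a known argument; see Mendelson and Schechtman [11]. Suppose that $\{y_1,\dots,y_v\}$ is $t$-shattered. For every choice of signs $\theta_i$, there are $f,f'\in\mathcal F$ with $\theta_i(f-f')(y_i)\ge t$ for all $i$. Thus $2\|\sum\theta_iy_i\|\ge tv$, and averaging gives $tv\le2T_pv^{1/p}$. Also $2^v\le2N$. With $u:=\log_2(2N)$, we obtain
$$\int_0^\infty\sqrt{v(\mathcal F,t)}\,dt\le\int_0^\infty\min\{u,(2T_p/t)^{p'}\}^{1/2}dt=\frac{2p}{2-p}\,T_p\,u^\gamma .$$
Apply Theorem 3.2 with $a_i=\|x_i\|$ and $\omega_i=x_i/\|x_i\|$, omitting zero vectors. This yields $\tau(n,N)\le C(2-p)^{-1}T_pu^\gamma$. Now take $N=\lceil\tau(n)\rceil\le n$.

(ii) The images under $J$ of the basis vectors show that $\tau(m)\ge m^\gamma/\lambda$ for every $m$. For large $n$, use (5.2) with $m=\lfloor\log_2(n^\gamma/\lambda)\rfloor$. For the remaining $n$, use $\kappa_n\ge1$. $\square$

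### 5.3. Vectors and matrices of dimension $d$

**Proposition 5.4.** *Let $d\ge2$, and let $E$ be $\ell_\infty^d$ or the space of $d\times d$ matrices with the operator norm. Put $\nu:=\min(n,\lfloor\log_2d\rfloor)$. Then*
$$c\sqrt{\log(2\nu)}\le\kappa_n\le C\sqrt{\log(2\nu)} .$$
*In particular, $\kappa_n$ has order $\sqrt{LLd}$ when $n\ge\log_2d$.*

**Proof.** In both spaces $\tau(n)\le C\sqrt{\log d}$. For vectors this follows from (3.4). For matrices, the Schatten $r$-class has type 2 constant at most $C\sqrt r$ for $r\ge2$ by [16], and we take $r=2+\log d$. Hence $\tau(n)\le C\sqrt\nu$, and Lemma 4.1(i) gives the upper bound.

Both spaces contain $\ell_1^m$ isometrically when $2^m\le d$. So $\tau(m)=\sqrt m$ for $m\le\nu$, and $\tau(n)\ge\sqrt\nu$. If $\nu\ge4$, apply (5.2) with $m=\lfloor\log_2\sqrt\nu\rfloor$. Otherwise use $\kappa_n\ge1$. $\square$

## 6. A law of the fractional logarithm for centered norms

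In this section the summands are i.i.d. and the function is a continuous seminorm $q$. Thus $q(S_n)$ is the supremum of an empirical process indexed by a bounded symmetric set of linear forms.

**Theorem 6.1.** *Let $1\le p<2$.*

(i) *Suppose that $E$ has type $p$. For every continuous seminorm $q$ and every centered $X$ with $\mathbb E\|X\|^2<\infty$, almost surely*
$$q(S_n)-\mathbb Eq(S_n)=O\big(\sqrt n\,(\log n)^{1/p-1/2}\big).$$

(ii) *Suppose that $E$ contains the spaces $\ell_p^d$ uniformly. Let $(b_n)$ be positive and nondecreasing, with*
$$\liminf_{n\to\infty}\frac{b_n}{\sqrt n\,(\log n)^{1/p-1/2}}=0 .$$
*Then there are a symmetric $X$ with $\|X\|\le1$ and a seminorm $q\le\|\cdot\|$ such that* (2.2) *holds with $F=q$. Moreover, for every $\delta>0$ there is a norm with $\|\cdot\|\le\|\cdot\|'\le(1+\delta)\|\cdot\|$ such that*
$$\limsup_{n\to\infty}\frac{\big|\,\|S_n\|'-\mathbb E\|S_n\|'\,\big|}{b_n}=\infty\quad\text{almost surely.}\tag{6.1}$$

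**Remark 6.2.** In (ii), inequality (1.1) shows that each $q(S_n)-\mathbb Eq(S_n)$ is dominated, in the order $\preceq_2$, by a simple random walk at time $n$. Nevertheless, the choice $b_n=\sqrt{nLLn}$ shows that the sequence can violate the law of the iterated logarithm.

**Proof of Theorem 6.1.** Part (i) follows from Theorem 2.3(i) and Proposition 5.2(i). We prove (ii). Let $n$ be large in terms of $p$, and put
$$d:=\lfloor(\gamma/3)\log_2n\rfloor,\qquad N:=2^d,\qquad \Delta:=\lfloor n/(2N)\rfloor,\qquad k_j:=n-(N-j)\Delta\quad(1\le j\le N).$$
Then $N\le n^{\gamma/3}$, $\Delta\ge n/(4N)$ and $n/2\le k_j\le n$.

We first work in $\ell_p^{d+n^3}$, writing its points as $(u,v)\in\mathbb R^d\times\mathbb R^{n^3}$. Let the two components of $X$ be independent, each uniformly distributed on the signed basis vectors of its space. Since $\|X\|_p\le2$, we may take $\sigma=2\sqrt n$ in Lemma 4.2.

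*The linear forms.* Enumerate $\{-1,1\}^d$ as $\theta_1,\dots,\theta_N$ and set $w_j(u,v):=d^{1/p-1}\langle\theta_j,u\rangle$. These forms have norm one, and $\max_j|w_j(u,v)|=d^{1/p-1}\|u\|_1$.

Each of the first $d$ coordinates $R$ of $S_{k_1}$ satisfies $\mathbb ER^2=k_1/d\ge1$ and $\mathbb ER^4\le4(k_1/d)^2$. Hölder's inequality gives $\mathbb E|R|\ge\frac12\sqrt{k_1/d}$. Therefore

$$\mathbb E\max_j|w_j(S_{k_1})|\ge\tfrac12d^\gamma\sqrt{k_1}.\tag{6.2}$$

*The clock.* Following Latała [6], we use the sum $\|v\|_{(k)}$ of the $k$ largest absolute values of the coordinates of $v$. Set
$$h_j(u,v):=n^\gamma k_j^{-1/2}\|v\|_{(k_j)},\qquad c_j:=n^\gamma\sqrt{k_j}.$$
By Hölder's inequality, $h_j\le(n/k_j)^\gamma\|v\|_p\le\sqrt2\|v\|_p$.

Let $A$ be the event that the second components of $X_1,\dots,X_n$ have distinct supports. Then $\mathbb P(A^c)\le1/(2n)$, and on $A$,
$$h_i(S_{k_j})=n^\gamma\frac{\min(k_i,k_j)}{\sqrt{k_i}}=c_j\sqrt{\frac{\min(k_i,k_j)}{\max(k_i,k_j)}} .$$
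This equals $c_j$ when $i=j$, and is at most $c_j-c_j/(8N)$ otherwise. For large $n$ we have $24N^2\le n^\gamma$, so $c_j/(8N)\ge N\sigma$.

On $A^c$ we still have $0\le h_i(S_{k_j})\le\sqrt2\,n$, while $N\sigma\le c_j\le n$. Hence (4.1) holds with $\eta=2n\mathbf 1_{A^c}$, and $\mathbb E\eta\le1$.

*Conclusion.* The function $\max_j(|w_j|+h_j)$ is a seminorm bounded by $3\|\cdot\|_p$. For this seminorm, Lemma 4.2 and (6.2) give
$$\mathbb EM_n^+\ge\tfrac12d^\gamma\sqrt{n/2}-2-4\sqrt n\ge c_p\sqrt n(\log n)^\gamma$$
for large $n$, with $c_p>0$.

Transfer the example to $E$ by a map $J$ as in (5.1). Divide the vector by 2 and the seminorm by $3\lambda$. By the Hahn–Banach theorem, the resulting seminorm extends to a seminorm on $E$ bounded by $\|\cdot\|$. Lemma 4.3 now applies, with $H_n\ge c_p(6\lambda)^{-1}\sqrt n(\log n)^\gamma$, and provides $X$ and $q$.

Finally, consider the two norms $\|\cdot\|$ and $\|\cdot\|+\delta q$. For each of them, the event in (6.1) has probability zero or one, by the Hewitt–Savage law. Both probabilities cannot vanish, because the difference of the two norms is $\delta q$. $\square$

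## 7. Proofs of the results of Sections 2 and 4

### 7.1. Proofs of Section 4

**Proof of Lemma 4.1.** (i) Monotonicity and the first chain of inequalities are immediate. The logarithmic bound is (3.4). Choosing a norming form for each of the $2^n$ signed sums gives $\tau(n,2^n)=\tau(n)$. Splitting the vectors into $a$ groups and the forms into $b$ groups gives the two product bounds. Since $\lceil\tau(2n)\rceil\le2\lceil\tau(n)\rceil$, they imply $\kappa_{2n}\le4\kappa_n$.

(ii) We may assume $s>0$. Equip $B^*$ with the pseudometric in the statement. Suppose that $w_1,\dots,w_N$ are at mutual distances at least $\delta$. By (3.5), and by conditioning on the $|g_i|$,
$$c\delta\sqrt{\log N}\le\mathbb E\max_j\sum_ig_iw_j(x_i)\le\tau(n,N)\,\mathbb E\Big(\sum_ig_i^2\|x_i\|^2\Big)^{1/2}\le\tau(n,N)s .$$
This is impossible for $\delta=C\tau(n,N)s/\sqrt{\log N}$ with $C$ large. For this $\delta$, a maximal $\delta$-separated set has fewer than $N$ points and is a $\delta$-net.

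(iii) Approximate each of $N'$ given forms by a point of the net in (ii), and apply (3.4) to the differences. This gives
$$\tau(n,N')\le\tau(n,N)+C\,\tau(n,N)\sqrt{\log(2N')/\log N}.\qquad\square$$

**Proof of Lemma 4.2.** By (4.1),
$$F(S_{k_j})\le c_j+\eta+|w_j(S_{k_j})|+\sum_{i\ne j}\big(|w_i(S_{k_j})|-N\sigma\big)_+ .$$
We have $\mathbb E\,w_i(S_{k_j})^2\le\sigma^2$, and $(|x|-a)_+\le x^2/(4a)$ for $a>0$. Hence $\mathbb EF(S_{k_j})\le c_j+\mathbb E\eta+2\sigma$. On the other hand, $F(S_{k_j})\ge c_j-\eta+|w_j(S_{k_j})|$. Therefore
$$M_n^+\ge\max_j|w_j(S_{k_j})|-\eta-\mathbb E\eta-2\sigma .$$
Take expectations, and apply Jensen's inequality conditionally on $X_1,\dots,X_{k_1}$. $\square$

**Proof of Lemma 4.3.** We may assume $F^{[n]}(0)=0$. The sums of at most $n$ copies of $X^{[n]}$, including the empty sum, take finitely many values. Replace $F^{[n]}$ by the maximum of supporting affine functions at these values, one for each. For a seminorm, use the absolute values of supporting linear forms instead. This does not change $H_n$, and provides a finite set $W_n\subset B^*$ such that

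$$|F^{[n]}(y)|\le\max_{w\in W_n}|w(y)|,\qquad y\in E.\tag{7.1}$$

We shall choose $n_1<n_2<\cdots$ inductively. Set $\delta_1=1/2$ and $\delta_{m+1}=\delta_m/(2n_m)$. Then $\sum_m\delta_m\le1$ and $\sum_{l>m}\delta_l\le1/n_m$. Taking the vectors $X^{[n_m]}$ independent, define
$$X:=\sum_m\delta_mX^{[n_m]},\qquad F(y):=\sum_m\delta_m^2\,F^{[n_m]}(y/\delta_m).$$
The first series converges almost surely and in $L^2$. The $m$th term of the second is convex, $\delta_m$-Lipschitz and zero at the origin. Thus $X$ and $F$ have the properties required in both versions of the lemma, and it remains to ensure (2.2).

Write accordingly $S_k=\sum_l\delta_lS_k^{(l)}$, and put
$$R_m:=\max_{k\le n_m}\big|F(S_k)-\delta_m^2F^{[n_m]}(S_k^{(m)})\big| .$$
We use (7.1) for the terms of $F$ with $l<m$, and the Lipschitz bound for the others. The quantity under the maximum is then at most
$$\sum_{l<m}\Big(\sum_{w\in W_{n_l}}|w(S_k)|+\|S_k^{(l)}\|\Big)+\sum_{l>m}\delta_l\big(\|S_k\|+\|S_k^{(l)}\|\big).$$

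The maximum over $k\le n_m$ of the second sum has expectation at most 2. For the first sum, Doob's inequality gives $\mathbb E\max_{k\le n}|w(S_k)|\le2\sqrt n$ for $w\in B^*$, whatever the later choices are. Also, each $S^{(l)}$ is a centered walk in a finite-dimensional space, so $\mathbb E\max_{k\le n}\|S_k^{(l)}\|=O(\sqrt n)$. Hence $\mathbb ER_m\le A_m\sqrt{n_m}$, where $A_m$ depends only on $n_1,\dots,n_{m-1}$. For the pair $(X,F)$, it follows that
$$\mathbb EM^+_{n_m}\ge\delta_m^2H_{n_m}-2A_m\sqrt{n_m}.$$

Both $\delta_m$ and $A_m$ are fixed before $n_m$. By hypothesis, we can choose $n_m$ so that the right-hand side is at least $2^m(b_{n_m}+\sqrt{n_m})$.

The variable $M^+_{n_m}$ is a separately 1-Lipschitz function of the summands. By (3.1) and Chebyshev's inequality, $\mathbb P(M^+_{n_m}<2^mb_{n_m})\le4^{-m}$. So almost surely, for all large $m$, some $1\le k\le n_m$ satisfies $Z_k-\mathbb EZ_k\ge2^mb_{n_m}\ge2^mb_k$. This proves (2.2). $\square$

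### 7.2. Proofs of Section 2

**Proof of Theorem 2.1(i).** Write $\sigma=\sigma_n$, which we may assume positive. Put $m_k:=\mathbb EZ_k$ and $N:=6\lceil\tau(n)\rceil$.

*Step 1: reduction to $N$ instants.* Write the Doob decomposition of the submartingale $(Z_k)$ as $Z_k=Z_0+L_k+A_k$, with $L$ a martingale and $A$ nondecreasing. Since $|Z_k-Z_{k-1}|\le\|X_k\|$, we have $\mathbb EL_n^2\le\sigma^2$. Hence $L^*:=\max_{k\le n}|L_k|$ has expectation at most $2\sigma$.

The sequence $(m_k)$ is nondecreasing. By symmetrization, $m_n-m_0\le\mathbb E\|S_n\|\le2\tau(n)\sigma$. Group the indices $0,\dots,n$ according to the value of $\lfloor(m_k-m_0)/\sigma\rfloor$. This gives at most $2\tau(n)+1$ intervals, whose endpoints form a set $I$ with $|I|\le N$.

If $[a,b]$ is one of these intervals and $a\le k\le b$, then $m_b-m_a\le\sigma$ and $Z_a-2L^*\le Z_k\le Z_b+2L^*$. Therefore

$$\mathbb EM_n\le5\sigma+\mathbb E\max_{k\in I}|Z_k-m_k| .\tag{7.2}$$

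*Step 2: symmetrization.* We use a device familiar from Panchenko [12]. Let $(X_i')$ be an independent copy of $(X_i)$, with partial sums $S_k'$. Put $x_i:=(X_i-X_i')/2$ and $y_k:=(S_k+S_k')/2$, and define
$$G_k(e):=F\Big(y_k+\sum_{i\le k}e_ix_i\Big),\qquad e\in\mathbb R^n .$$
Exchanging $X_i$ and $X_i'$ changes the sign of $x_i$ and fixes every $y_k$. With Jensen's inequality, this gives

$$\mathbb E\max_{k\in I}|Z_k-m_k|\le\mathbb E\max_{k\in I}|F(S_k)-F(S_k')|=\mathbb E\max_{k\in I}|G_k(\varepsilon)-G_k(-\varepsilon)| .\tag{7.3}$$

*Step 3: the conditional estimate.* Fix both samples and put $s^2:=\sum\|x_i\|^2$. We may assume $s>0$. Take the net $w_1,\dots,w_N$ of Lemma 4.1(ii), of radius $\delta=C\tau(n,N)s/\sqrt{\log N}$.

The function $F$ is a supremum of affine functions $w+\beta$ with $w\in B^*$. Partition the pairs $(w,\beta)$ into classes $\mathcal A_j$ in which $w$ is within $\delta$ of $w_j$, and discard the empty classes. Put
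$$G_{k,j}(e):=\sup_{(w,\beta)\in\mathcal A_j}\Big\{w(y_k)+\beta+\sum_{i\le k}e_i(w-w_j)(x_i)\Big\}.$$
These functions are finite, convex and $\delta$-Lipschitz, and
$$G_k(e)=\max_j\Big\{G_{k,j}(e)+\sum_{i\le k}e_iw_j(x_i)\Big\}.$$
Let $\mu_{k,j}$ be a median of $G_{k,j}(\varepsilon)$. Then
$$\Big|G_k(\varepsilon)-\max_j\mu_{k,j}\Big|\le\max_j|G_{k,j}(\varepsilon)-\mu_{k,j}|+\max_j\Big|\sum_{i\le k}\varepsilon_iw_j(x_i)\Big| .$$

Take the maximum over $k\in I$, and then the expectation in $\varepsilon$. By (3.3) and a union bound over at most $N^2$ pairs, the first term contributes at most $C\delta\sqrt{\log N}$. By Lévy's inequality, the second contributes at most $2\tau(n,N)s$. The same estimate holds with $-\varepsilon$ in place of $\varepsilon$, so
$$\mathbb E_\varepsilon\max_{k\in I}|G_k(\varepsilon)-G_k(-\varepsilon)|\le C\tau(n,N)s .$$
Finally, $\mathbb Es\le\sigma$, $\tau(n,N)\le6\kappa_n$ and $\kappa_n\ge1$. The result follows from (7.2) and (7.3). $\square$

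**Proof of Theorem 2.1(ii).** Replacing $(X,F)$ by $(aX,aF(\cdot/a))$ multiplies both $M_n^+$ and $\sigma_n$ by $a$. It is therefore enough to find an example with $\sigma_n\le1$ and $\mathbb EM_n^+\ge c\kappa_n$.

First take $X=\varepsilon x/\sqrt n$ with $\|x\|=1$, and let $F$ be a norming form for $x$. By Khintchine's inequality, this example has

$$\mathbb EM_n^+\ge c.\tag{7.4}$$

Put $T:=\tau(n)$ and $N:=\lfloor T^{1/5}\rfloor$. Since $\kappa_n\le T$, inequality (7.4) settles the case $N<2048$. From now on, assume $N\ge2048$.

*Step 1: the summands.* Choose $x_1,\dots,x_{2n}\in E$ and $w_1,\dots,w_N\in B^*$ such that $\sum_{l\le n}\|x_l\|^2\le1$, $\sum_{l>n}\|x_l\|^2\le1$ and
$$\mathbb E\Big\|\sum_{l\le n}\varepsilon_lx_l\Big\|\ge\frac T2,\qquad\mathbb E\max_j\Big|\sum_{l>n}\varepsilon_lw_j(x_l)\Big|\ge\frac{\tau(n,N)}2 .$$
Let $X:=\varepsilon x_V$, where $V$ is uniform on $\{1,\dots,2n\}$ and independent of $\varepsilon$. Then $\mathbb E\|X\|^2\le1/n$.

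For $1\le k\le n$, write $S_k=\sum_lR_lx_l$, where $R_l$ is the sum of the signs drawn together with the index $l$. Considering the event that $l$ is drawn exactly once, we get
$$\mathbb E|R_l|\ge\frac k{2n}\Big(1-\frac1{2n}\Big)^{k-1}\ge\frac k{4n},$$
and this expectation does not depend on $l$. The vector $S_k$ has the law of $\sum_l\varepsilon_l|R_l|x_l$, with new independent signs. By Jensen's inequality, every continuous seminorm $q$ satisfies

$$\mathbb Eq(S_k)\ge\frac k{4n}\,\mathbb Eq\Big(\sum_{l\le2n}\varepsilon_lx_l\Big).\tag{7.5}$$

By Jensen's inequality again, the last expectation is at least the one obtained from either half of the sum.

*Step 2: the instants.* The sequence $\mu_k:=\mathbb E\|S_k\|$ is nondecreasing, with increments at most 1. By (7.5), $\mu_n\ge T/8$. By symmetry and the definition of $T$, we have $\mu_k\le T\sqrt{k/n}$ for $k\le n$.

Let $k_1:=\lfloor n/256\rfloor$. Since $n\ge T^2$, we have $k_1\ge n/512$. Also $\mu_{k_1}\le T/16$. Put $\Delta:=T/(32N)\ge1$, and let $k_{j+1}$ be the first $k$ with $\mu_k\ge\mu_{k_j}+\Delta$. Each such step increases $\mu$ by at most $2\Delta$, and $2N\Delta=T/16$. Thus $k_1<\dots<k_N\le n$ are well defined. The numbers $r_j:=\mu_{k_j}$ lie in $[0,T]$ and are $\Delta$-separated.

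*Step 3: the clock.* Consider the following tangent lines to a parabola:
$$\ell_j(r):=\frac{2r_jr-r_j^2}{2NT}=\frac{r^2-(r-r_j)^2}{2NT}.$$
Their slopes lie in $[0,1/N]$, so $h_j(y):=\ell_j(\|y\|)$ is convex and 1-Lipschitz. Put $c_j:=\ell_j(r_j)$. For $i\ne j$,
$$c_j-\ell_i(r_j)\ge\frac{\Delta^2}{2NT}=\frac T{2048N^3}\ge N .$$
Hence (4.1) holds with $\sigma=1$ and
$$\eta:=\frac1N\sum_{j=1}^N\big|\,\|S_{k_j}\|-r_j\big| .$$
By (3.1), $\mathbb E\eta\le1$.

*Step 4: conclusion.* The function $F=\max_j(|w_j|+h_j)$ is convex and 2-Lipschitz. Apply Lemma 4.2, then (7.5) with $q=\max_j|w_j|$, and finally Lemma 4.1(iii) with $N'=\lceil T\rceil\le N^6$. We obtain
$$\mathbb EM_n^+\ge\frac{\tau(n,N)}{4096}-4\ge c\kappa_n-4 .$$
Replace $F$ by $F/2$, and take the better of this example and (7.4). $\square$

**Proof of Corollary 2.2.** The function
$$(x_1,\dots,x_n)\mapsto\max_{0\le k\le n}\{F(x_1+\dots+x_k)-\mathbb EZ_k\}$$
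is convex and separately 1-Lipschitz. Theorem 3.1 gives $M_n^+\preceq_2\mathbb EM_n^++D_n$, and (2.1) follows from Theorem 2.1(i).

For bounded variables, $U\preceq_\alpha V$ implies $\mathbb EU\le\mathbb EV$, as one sees by expanding both sides as $t\to-\infty$. By Doob's inequality, $\mathbb E\max_{k\le n}|D_k|\le2\sqrt2\,\sigma_n$. The example of Theorem 2.1(ii) therefore gives $c\kappa_n\le(1+2\sqrt2)K$. $\square$

**Proof of Theorem 2.3.** (i) We may assume that $F$ is 1-Lipschitz. We use the truncation of de Acosta [2]. Put $v:=\mathbb E\|X\|^2$, $a_n:=\sqrt{nLLn}$ and $t_n:=n/a_n$.

The sequence $(t_n)$ increases, and $t_n-t_{n-1}\sim1/(2a_n)$. Hence $\sum_{i:\,t_i<s}1/a_i\le C(1+s)$ for $s>0$, and
$$\sum_i\frac1{a_i}\,\mathbb E\big[\|X\|\mathbf 1_{\|X\|>t_i}\big]\le C\,\mathbb E\big[\|X\|(1+\|X\|)\big]<\infty .$$
By Kronecker's lemma, $B_n:=\sum_{i\le n}\|X_i\|\mathbf 1_{\|X_i\|>t_i}$ is $o(a_n)$, both almost surely and in expectation.

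Write $M_n=\Phi_n(X_1,\dots,X_n)$, where the centerings $\mathbb EZ_k$ are treated as constants. Then $\Phi_n$ is separately 1-Lipschitz. Let $\overline M_n$ be its value at the truncated vectors $X_i\mathbf 1_{\|X_i\|\le t_i}$. We have $|M_n-\overline M_n|\le B_n$. By (3.2), for $A>0$,
$$\mathbb P\big(\overline M_n-\mathbb E\overline M_n\ge Aa_n\big)\le\exp\Big(-\frac{A^2\,LLn}{2(v+2A)}\Big).$$
For $A$ large, these probabilities are summable along $n=2^l$. Along this sequence, Theorem 2.1(i) therefore gives
$$M_n\le\mathbb EM_n+O(a_n)\le C\kappa_n\sqrt{nv}+O(a_n)\quad\text{almost surely.}$$
The bound extends to all $n$, because $M_n$ and $\kappa_n$ are nondecreasing and $\kappa_{2n}\le4\kappa_n$.

(ii) The examples of Theorem 2.1(ii) have $H_n\ge c\kappa_n\sqrt n$, and $\kappa_n\to\infty$ by Proposition 5.1. Hence $\limsup H_n/(b_n+\sqrt n)=\infty$, and Lemma 4.3 applies.

For the final assertion, sufficiency follows from (i). If $\kappa_n/\sqrt{LLn}$ is unbounded, then $E$ does not have type 2, and (ii) applies with $b_n=\sqrt{nLLn}$. $\square$
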